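# Variational inequalities with operator solutions: a short proof by counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domokos and Kolumbán proved that a variational inequality with operator solutions is solvable if the mapping is $C$-pseudomonotone, hemicontinuous and coercive with respect to a compact set, and the complements of the cones have a closed graph with respect to that set. We prove this theorem, under the same assumptions, with one finite subcover and one application of Sperner's lemma, whose counting proof is included. No fixed point or intersection theorem is used. The same method gives their theorem on $B$-pseudomonotone coercive mappings which are continuous on finite dimensional subspaces, the complements of the cones having a closed graph.

**Key words:** variational inequalities, pseudomonotonicity, Sperner's lemma

## 1. Introduction

In a classical variational inequality one is given a convex subset $K$ of a Banach space and a mapping $T$ from $K$ into the dual, and one looks for $x_0\in K$ with $\langle T(x_0),x-x_0\rangle\geqslant 0$ for every $x\in K$. In the vector version the pairing takes values in a vector space, and the negative half-line is replaced by a cone which may depend on $x_0$. Domokos and Kolumbán [3] placed both problems in the following framework.

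Let $X,Y$ be real Hausdorff topological vector spaces, and let $E=(X,Y)^*$ be the topological vector space of continuous linear operators from $X$ into $Y$, with the topology of pointwise convergence. We write $\langle f,x\rangle=f(x)$. The data are a nonempty convex set $K\subset E$, a mapping $T:K\to X$ and, for each $f\in K$, a set $C(f)\subset Y\setminus\{0\}$ which is stable under addition and under multiplication by positive numbers. The problem is:

$$\begin{cases}\text{Find } f\in K \text{ such that}\\ \langle g-f,T(f)\rangle\notin C(f),\ \forall g\in K.\end{cases}\qquad (OVI)$$

The main result of [3] is the existence theorem stated below as Theorem 2.1. Its original proof establishes a Minty type equivalence, introduces two set-valued mappings, applies Ky Fan's lemma [4] to the closures of the values of the first, and compares three intersections. Later extensions rely on the KKM theorem (Kazmi and Raouf [6]) or on a Fan–Browder fixed point theorem (Kum and Kim [8]).

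Each of these tools has a proof of its own. For Ky Fan's lemma one goes from Sperner's lemma to the KKM theorem by a limit in the simplex, and then applies a second compactness argument. The usual proof of the Fan–Browder theorem needs Brouwer's theorem and a partition of unity.

Our aim is to remove these intermediate stages. We take a finite subcover of the coercivity set first, and only then choose the mesh of a triangulation. One completely labelled simplex already gives a contradiction, so no limit in the simplex is needed. Apart from Sperner's count, the whole proof consists of the two short arguments given for Lemma 2.2 and Theorem 2.1.

The ingredients are classical. The labelling is the one of Knaster, Kuratowski and Mazurkiewicz [7], and the sets $V+V$ come from the usual Lebesgue number argument. The step along a segment is Minty's device [10], which [3] also uses. Looking for one test point that serves on a whole neighbourhood goes back to Browder [2] and Tarafdar [12]. In finite dimension, Sperner's lemma was applied directly to the Gale–Nikaido–Debreu lemma in [9]. Our contribution is the direct route to the theorem of [3], which we have not found in the literature.

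Section 2 contains the complete proof. Section 3 shows that the theorem implies Brouwer's, which explains why an ingredient like Sperner's lemma is needed. Section 4 treats the second existence theorem of [3].

## 2. Solvability of (OVI)

For $f,g\in K$ we say that $g$ *improves* $f$ if $\langle g-f,T(f)\rangle\in C(f)$. Thus the solutions of (OVI) are the points which no element of $K$ improves. The next four definitions are those of [3], in the form in which we use them.

DEFINITION 2.1. $T$ is *$C$-pseudomonotone* if, for all $u,h\in K$,

$$\langle h-u,T(h)\rangle\in C(u)\ \Longrightarrow\ h \text{ improves } u. \tag{2.1}$$

This is the contrapositive of the implication written in [3].

DEFINITION 2.2. $T$ is *hemicontinuous* if, for all $f,g\in K$, we have $\langle g-f,T(f+t(g-f))\rangle\to\langle g-f,T(f)\rangle$ as $t\to0^+$.

DEFINITION 2.3. Let $B\subset K$. The graph of $Y\setminus C(\cdot)$ is *closed with respect to $B$* if it contains every point of $B\times Y$ which is the limit of a net from this graph. Equivalently, whenever $f\in B$ and $y\in C(f)$,

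$$z\in C(u)\quad\text{for all }(u,z)\text{ in some neighbourhood of }(f,y)\text{ in }K\times Y. \tag{2.2}$$

In particular, $C(f)$ is then open for each $f\in B$.

DEFINITION 2.4. Let $B\subset K$ be compact. $T$ is *coercive with respect to $B$* if some $g_0\in B$ improves every point of $K\setminus B$.

Let $\Delta=\{\lambda\in\mathbb R^{n+1}:\lambda_0,\dots,\lambda_n\geqslant0,\ \sum_j\lambda_j=1\}$. We recall Sperner's lemma together with its standard proof.

LEMMA 2.1. (Sperner [11]) *Suppose that each $\lambda\in\Delta$ is labelled with an index $j$ for which $\lambda_j>0$. Then $\Delta$ has subsets of arbitrarily small diameter on which all the labels $0,\dots,n$ occur.*

*Proof.* Barycentric subdivision gives triangulations of arbitrarily small mesh. We show by induction on $n$ that in every triangulation an odd number of $n$-simplices are *complete*, that is, carry all the labels on their vertices. The case $n=0$ is clear.

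Call an $(n-1)$-simplex a *door* if its vertices carry the labels $0,\dots,n-1$. A complete $n$-simplex has one door, and any other has none or two. A door belongs to one $n$-simplex if it lies in the boundary of $\Delta$, and to two otherwise. Hence the number of complete simplices has the parity of the number of boundary doors. The label $j$ does not occur on the face $\lambda_j=0$, so the boundary doors are exactly the complete simplices of the face $\lambda_n=0$. Their number is odd by induction. ∎

LEMMA 2.2. *Let $T$ be coercive with respect to the compact set $B\subset K$. Then there is $f\in B$ such that no element of $K$ improves all the points of a neighbourhood of $f$ in $K$.*

*Proof.* Suppose the contrary. Then for each $f\in B$ there is an open neighbourhood $V$ of $0$ in $E$ such that a single element of $K$ improves every point of $K\cap(f+V+V)$. By compactness, finitely many of the sets $f+V$ cover $B$. We obtain $f_j$, $V_j$ and $g_j\in K$, for $j=1,\dots,n$, such that

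$$B\subset\bigcup_{j=1}^n(f_j+V_j),\qquad g_j\text{ improves every point of }K\cap(f_j+V_j+V_j).$$

Let $g_0$ be as in Definition 2.4. For $\lambda\in\Delta$, the point $u=\sum_{j=0}^n\lambda_jg_j$ lies in $K$ and satisfies

$$\sum_{j=0}^n\lambda_j\langle g_j-u,T(u)\rangle=0\notin C(u).$$

Since $C(u)$ is a convex cone, there is an index $j$ with $\lambda_j>0$ such that $g_j$ does not improve $u$. Label $\lambda$ with such an index.

The linear mapping $\lambda\mapsto\sum_j\lambda_jg_j$ from $\mathbb R^{n+1}$ into $E$ is continuous at $0$. Lemma 2.1 therefore gives $u_0,\dots,u_n\in K$ such that, for every $j$,

$$g_j\text{ does not improve }u_j,\qquad u_j-u_0\in V_1\cap\dots\cap V_n.$$

As $g_0$ does not improve $u_0$, we have $u_0\in B$. So $u_0\in f_j+V_j$ for some $j\geqslant1$. Then $u_j\in f_j+V_j+V_j$, and hence $g_j$ improves $u_j$, a contradiction. ∎

THEOREM 2.1. (Domokos and Kolumbán [3, Theorem 2.1]) *Let $B\subset K$ be compact. Assume that $T$ is $C$-pseudomonotone, hemicontinuous and coercive with respect to $B$, and that the graph of $Y\setminus C(\cdot)$ is closed with respect to $B$. Then (OVI) has a solution in $B$.*

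*Proof.* Take the point $f\in B$ of Lemma 2.2, and suppose that some $g\in K$ improves it. Since $C(f)$ is open, hemicontinuity gives $t\in(0,1]$ such that $h=f+t(g-f)\in K$ satisfies $\langle g-f,T(h)\rangle\in C(f)$. Multiplying by $t$, we get

$$\langle h-f,T(h)\rangle\in C(f).$$

The mapping $u\mapsto\langle h-u,T(h)\rangle$ is continuous for pointwise convergence. By (2.2), it follows that $\langle h-u,T(h)\rangle\in C(u)$ for all $u$ in a neighbourhood of $f$ in $K$. By (2.1), $h$ improves all these points, contrary to the choice of $f$. Hence $f$ solves (OVI). ∎

REMARK 2.1. The statement of Lemma 2.2 also follows from Ky Fan's lemma, and it is implicit in [3]. The direct proof above does not need $B$ to be closed. In fact, this section uses neither the Hausdorff property nor the topology of $X$.

## 3. The theorem and Brouwer's fixed point theorem

Since $T$ is pseudomonotone, one might hope to replace Lemma 2.1 by a convexity argument. The moving cones are an obstacle: even for constant $T$, Theorem 2.1 contains Brouwer's theorem. The following example adapts the familiar deduction of that theorem from the Hartman–Stampacchia theorem (see [5, Proposition 4.1]).

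EXAMPLE 3.1. Let $D\subset\mathbb R^n$ be nonempty, compact and convex, and suppose that a continuous mapping $\varphi:D\to D$ has no fixed point. Take $X=\mathbb R$ and $Y=\mathbb R^n$, and identify $E$ with $\mathbb R^n$ through $f\mapsto f(1)$. Put

$$K=B=D,\qquad T\equiv1,\qquad C(f)=\{y\in\mathbb R^n:\ y\cdot(\varphi(f)-f)>0\}.$$

Each $C(f)$ is a nonempty convex cone without the origin, and the graph of $Y\setminus C(\cdot)$ is closed because $\varphi$ is continuous. The constant mapping $T$ is $C$-pseudomonotone and hemicontinuous, and it is coercive because $K=B$. But $\varphi(f)$ improves $f$ for every $f\in K$, which contradicts Theorem 2.1.

Thus any proof of Theorem 2.1 in full generality also proves Brouwer's theorem. In Section 2 this part of the work is done by the count in Lemma 2.1.

## 4. B-pseudomonotone mappings

Here the letter B in "B-pseudomonotone" refers to Brézis and not to the compact set.

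DEFINITION 4.1. [3] $T$ is *B-pseudomonotone* with respect to $C$ if the following holds for all $f,g\in K$. If a net $(f_i)\subset K$ converges to $f$, and no point of the segment $[f,g]$ improves any $f_i$, then $g$ does not improve $f$.

THEOREM 4.1. *Assume that:*

(1) *the graph of $Y\setminus C(\cdot)$ is closed in $K\times Y$;*

(2) *$T$ is continuous on $K\cap L$ for every finite dimensional subspace $L$ of $E$;*

(3) *$T$ is coercive with respect to a compact set $B\subset K$;*

(4) *$T$ is B-pseudomonotone with respect to $C$.*

*Then (OVI) has a solution in $B$.*

*Proof.* Suppose that each $f\in B$ is improved by some $g_f\in K$. By (4), $f$ has a neighbourhood in $K$ each point of which is improved by some point of $[f,g_f]$. Finitely many of these neighbourhoods cover $B$. Let $S\subset K$ be the convex hull of the corresponding segments and of the point $g_0$ from Definition 2.4. Then $S$ is compact, and every point of $S$ is improved by a point of $S$.

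Apply Lemma 2.2 with $S$ in place of both $K$ and $B$, so that coercivity holds trivially. Let $f\in S$ be the resulting point, and let $h\in S$ improve $f$. In a basis $e_1,\dots,e_m$ of the span of $S$, write $h-u=\sum_ka_k(u)e_k$. The coefficients $a_k$ are continuous because $E$ is Hausdorff. By (2), the mapping

$$u\mapsto\langle h-u,T(u)\rangle=\sum_{k=1}^m a_k(u)\,\langle e_k,T(u)\rangle$$

is continuous on $S$. By (1), $h$ therefore improves all the points of a neighbourhood of $f$ in $S$, contrary to the choice of $f$. ∎

REMARK 4.1. This is [3, Theorem 4.1], with $B\subset K$ as required by the definition of coercivity. The statement in [3] also asks that $B$ be convex and that the finite dimensional sections of $K$ be closed, and its proof uses the lemma of Brézis, Nirenberg and Stampacchia [1]. The proof above needs neither these two assumptions nor that lemma.

## References

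1. Brézis, H., Nirenberg, L. and Stampacchia, G. (1972), A remark on Ky Fan's minimax principle, *Boll. Un. Mat. Ital.* **6**, 293–300.
2. Browder, F. E. (1968), The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* **177**, 283–301.
3. Domokos, A. and Kolumbán, J. (2002), Variational inequalities with operator solutions, *J. Global Optim.* **23**, 99–110.
4. Fan, K. (1961), A generalization of Tychonoff's fixed point theorem, *Math. Ann.* **142**, 305–310.
5. Gourdel, P., Le Van, C., Pham, N.-S. and Tran Viet, C. (2026), Hartman–Stampacchia theorem, Gale–Nikaido–Debreu lemma, and Brouwer and Kakutani fixed-point theorems, arXiv:2604.05603.
6. Kazmi, K. R. and Raouf, A. (2005), A class of operator equilibrium problems, *J. Math. Anal. Appl.* **308**, 554–564.
7. Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929), Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, *Fund. Math.* **14**, 132–137.
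8. Kum, S. and Kim, W. K. (2004), An extension of vector variational inequalities with operator solutions, *RIMS Kôkyûroku* **1365**, Kyoto University.
9. Le, T., Le Van, C., Pham, N.-S. and Saglam, C. (2022), A direct proof of the Gale–Nikaido–Debreu lemma using Sperner's lemma, *J. Optim. Theory Appl.* **194**, 1072–1080.
10. Minty, G. J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29**, 341–346.
11. Sperner, E. (1928), Neuer Beweis für die Invarianz der Dimensionszahl und des Gebietes, *Abh. Math. Sem. Univ. Hamburg* **6**, 265–272.
12. Tarafdar, E. (1977), On nonlinear variational inequalities, *Proc. Amer. Math. Soc.* **67**, 95–98.
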